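\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathrm{Re}\,}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\begin{center}
{\Large The $H^{\infty}$-control problem for parabolic systems with Hardy potentials and arbitrarily large uncertain coefficients}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
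\end{center}

\bigskip

\noindent Abstract. We consider $y_t=\Delta y+\beta(x)\cdot\nabla y+V(x)y$ in a bounded domain of $\R^N$, $N\ge3$, containing the origin. The coefficients are measurable, independent of time, and unknown apart from the bounds $|\beta|\le M$ and $|V|\le\lambda_0|x|^{-2}+M$. We prove that, however large $M$ is, one linear time-invariant finite dimensional controller stabilizes all these equations uniformly, at any prescribed rate, if $\lambda_0\le(N-2)^2/4$. Above this constant no such controller exists. The actuators may lie in any open subset of the domain, or in any open piece of a smooth boundary. Their number and shapes are part of the design, and the controller reads finitely many averages of the state taken throughout the domain. If the disturbance region can be joined to the actuators while avoiding the pole and the output region, the $H^\infty$ gain from the disturbance to the state in the output region can also be made arbitrarily small. For distributed control, a static feedback suffices for stabilization when the potentials are equicontinuous at one point of the control region and the convection vanishes near that point.

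\section{Introduction}

The $H^\infty$ method was introduced by Zames \cite{Zames} in order to design feedbacks that keep working when the model is inaccurate. In its state-space form it deals with a known system driven by an unknown input, and it describes the attainable attenuation levels through a Riccati equation (see \cite{Barbu}, \cite{vanKeulen} for infinite dimensional systems). Marinoschi \cite{Mar} gave such a description for parabolic boundary control systems and applied it to
\begin{equation}\label{src}
y_t-\Delta y-\frac{\lambda y}{|x|^2}-a(x)y=B_1w+B_2u,
\end{equation}
with $\lambda$ below the Hardy constant $H_N=(N-2)^2/4$. A convection term was added in \cite{CMR}, and the Riccati equation was studied directly in \cite{Mar2}. The feedbacks in these papers are computed from the coefficients. In the models of heat transfer and contaminant transport behind (\ref{src}), however, the coefficients are often poorly known. One would therefore like to know how large an error in $\lambda$, in $a$ and in the convection a fixed feedback can tolerate.

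The usual approach treats the error as a disturbance and invokes the small-gain theorem. The margin obtained in this way cannot exceed a constant determined by the geometry (Remark \ref{smallgain}). Karafyllis and Krstic \cite{KK} proved a limitation of this kind for boundary feedback in dimension one. Large coefficients can be handled by spreading actuators over the whole domain, with a density that grows with the size of the coefficients \cite{AT}, \cite{RS}, or by identifying the coefficients during operation \cite{SK}, \cite{GKR2}. A Riccati feedback built from a finite ensemble of parameters is analysed in \cite{GKR}, for that ensemble and for nearby parameters. For general compact families of stabilizable discrete-time systems, nonlinear dynamic feedback is known to be necessary \cite{SHW}.

In this paper we show that, for (\ref{src}), the Hardy inequality is the only restriction on the size of the error. Given $M$, a decay rate and an arbitrarily small control region, we construct one linear time-invariant controller of finite order which stabilizes all the equations
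\[
y_t=\Delta y+\beta(x)\cdot\nabla y+V(x)y+B_1w+B_2u,\qquad |\beta|\le M,\quad |V|\le\frac{H_N}{|x|^2}+M .
\]
It uses no adaptation or switching, and requires no regularity of $\beta$ or $V$. The constant $H_N$ cannot be increased. Under a connectivity condition on the regions of disturbance, control and output, the controller also achieves any prescribed $H^\infty$ level for the output $z=C_1y$, for all the coefficients at once. This is a robust form of almost disturbance decoupling in the sense of Willems \cite{Willems}. To our knowledge, no such result was available for localized actuators in several space dimensions, even for bounded potentials and $\beta=0$.

The controller estimates the source $f$ that the Laplacian does not account for. It then emits from the control region a second source, which almost cancels the field of $f$ outside a large subdomain. The field left inside is small in a weighted norm whose weight depends on the frequency. The difficulty is causality: the second source must be a bounded holomorphic function of the frequency in a half-plane, and a Carleman estimate at each separate frequency does not provide this. We solve the problem in a thin spherical shell, and then concatenate shells with widely separated scales.

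Several ingredients have well-known ancestors. Fundamental solutions with their first spherical harmonics removed, and chains of balls, are classical tools of unique continuation (see \cite{Sawyer}, \cite{JK}). Frequency-dependent scalings for structured uncertainty are due to Doyle \cite{Doyle}. Filtered inversion is the mechanism behind the robust stabilization of finite dimensional minimum phase plants \cite{Kwa} and behind disturbance observers \cite{ShimJo}.

We assume throughout that the principal part and the position of the pole are known, and that the coefficients do not depend on time. As in \cite{Mar}, the whole state is available for feedback. The number and the shapes of the actuators depend on the bounds, and we give no estimate of the order of the controller or of the overshoot.

Section \ref{Prel} formulates the problem. Section \ref{Main} proves the main result for an abstract family of operators. It is applied to Hardy potentials with a distributed control in Section \ref{Distr}, where static feedbacks are also obtained. Section \ref{Bdry} treats Dirichlet boundary control, and Section \ref{Sing} treats singularities on the boundary.

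\section{Problem presentation and preliminaries}\label{Prel}

Let $\Omega\subset\R^N$ be open and let $\cA$ be a family of generators of $C_0$-semigroups on $L^2(\Omega)$. We consider
\begin{equation}\label{sys}
y'=Ay+B_1w+B_2u,\qquad z=C_1y,
\end{equation}
where $A\in\cA$ is unknown. Here $B_1$ and $C_1$ are the multiplications by the characteristic functions of open sets $\omega_1,\Omega_C\subset\Omega$, and $B_2u=\sum_{i=1}^m u_ib_i$. A \emph{controller} consists of the real functions $b_i$ (the actuators) and of a system
\begin{equation}\label{ctr}
\xi'=A_c\xi+B_cy,\qquad u=C_c\xi .
\end{equation}
In (\ref{ctr}), $A_c$ and $C_c$ are real matrices, and the components of $B_cy$ are scalar products of $y$ with real functions in $C_c^\infty(\Omega)$ (the sensors). The closed loop is generated by
\[
\bA=\begin{pmatrix}A&B_2C_c\\ B_c&A_c\end{pmatrix}.
\]
All spaces are complexified. We let $B_1$ and $C_1$ act on the first component.

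\begin{definition}\label{def}
\rm A controller \emph{stabilizes $\cA$ with rate $\alpha>0$} if $\|e^{t\bA}\|\le Ce^{-\alpha t}$ for $t\ge0$, with $C$ independent of $A\in\cA$. It also \emph{achieves the level $\gamma$} if
\[
\sup_{A\in\cA}\ \sup_{\Rp s>-\alpha}\|C_1(s-\bA)^{-1}B_1\|<\gamma .
\]
For a static feedback $u=Fy$ the same terms refer to $\bA=A+B_2F$.
\end{definition}

Stabilization gives a finite $L^2$ gain from $w$ to $(y,u)$, uniformly in $A$. Achieving the level $\gamma$ gives an $L^2$ gain from $w$ to $z$ smaller than $\gamma$. The latter bound therefore persists for the output $(C_1y,\kappa u)$ when the weight $\kappa>0$ is small enough.

\begin{remark}\label{smallgain}
\rm Let $A=\Delta+\lambda|x|^{-2}$ and let the actuators be supported in $\omega$. Take $\psi\in C_c^\infty(\Omega\setminus(\overline\omega\cup\{0\}))$ of norm one, and add to $A$ the operator $y\mapsto-(y,A\psi)\psi$. For $w=0$ the quantity $(y(t),\psi)$ is then constant, whatever the control. So no controller tolerates all perturbations of operator norm $\|A\psi\|$. To go beyond this bound one must use that the unknown terms are local.
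\end{remark}

\textit{Notation and some auxiliary results.} We write $\|\cdot\|_E$ for the norm of $L^2(E)$, omitting $E$ when it is the whole domain of the function. Functions in $L^2(E)$ are extended by zero. We put $Jv=(v,\nabla v)$ and
\[
\Pi=\{\zeta\in\mathbb{C};\ \Rp\zeta\ge1\},\qquad R_\zeta=(\zeta-\Delta)^{-1}\ \mbox{ in }\R^N .
\]
Since $|\zeta+t|\ge\max(|\zeta|,1+t)$ for $\zeta\in\Pi$ and $t\ge0$, the Fourier transform gives
\begin{equation}\label{free}
\|JR_\zeta h\|\le|\zeta|^{-1/2}\|h\|,\qquad \|JR_\zeta h\|\le\|h\|_{H^{-1}},\qquad \|R_\zeta\Delta h\|\le\|h\| .
\end{equation}
For Hilbert spaces $X,Y$, let $\cS(X,Y)$ be the class of functions $S:\Pi\to L(X,Y)$ which are norm continuous on $\Pi\cup\{\infty\}$, holomorphic in the interior of $\Pi$, and real for real $\zeta$. The filter $\ell_\nu(\zeta)=(1+\zeta/\nu)^{-2}$, $\nu>0$, satisfies $|1-\ell_\nu|\le2\min(1,|\zeta|/\nu)$, so that
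\begin{equation}\label{filter}
|\zeta|^{-1/2}|1-\ell_\nu(\zeta)|\le2\nu^{-1/2},\qquad\zeta\in\Pi .
\end{equation}

\begin{lemma}\label{approx}
Let $S\in\cS(X,Y)$ have compact values, and let $X_0,Y_0$ be dense subspaces of the real parts of $X,Y$. For $\nu,\delta>0$ there is $\widetilde S(\zeta)=\sum_{k=2}^q\zeta^{-k}S_k$, each $S_k$ being a finite sum of operators $(\cdot,c)b$ with $c\in X_0$, $b\in Y_0$, such that $\|\ell_\nu(\zeta)S(\zeta)-\widetilde S(\zeta)\|\le\delta|\zeta|^{-2}$ on $\Pi$.
\end{lemma}

\begin{proof}
As a function of $1/\zeta$, the product $\zeta^2\ell_\nu S$ is continuous on the closed disc with diameter $[0,1]$ and holomorphic inside. The Fej\'er means of its Taylor series at $1/2$ converge uniformly. Their coefficients are real compact operators, which can be approximated in norm by sums of the stated form.
\end{proof}

The next lemma is the Gearhart--Pr\"uss theorem with uniform constants (see \cite{Pruss}, \cite{HS}).

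\begin{lemma}\label{GP}
Let $\bA$ generate a $C_0$-semigroup on a Hilbert space, with $\|e^{t\bA}\|\le ce^{ct}$. Assume that $\|Y\|\le c\|(s-\bA)Y\|$ for $Y\in D(\bA)$ and $\Rp s\ge-\alpha$. Then this half-plane lies in the resolvent set, and $\|e^{t\bA}\|\le Ce^{-\alpha t}$ with $C$ depending only on $c$ and $\alpha$.
\end{lemma}

\begin{proof}
The half-plane is connected, meets the resolvent set, and the resolvent is bounded by $c$ wherever it exists there. This proves the first claim. After a shift we may take $\alpha=0$. The function $X(t)=\min(t,1)e^{t\bA}Y$ solves $X'=\bA X+\chi_{(0,1)}e^{t\bA}Y$, $X(0)=0$. By the Paley--Wiener theorem, $\|X\|_{L^2(0,\infty)}\le C\|Y\|$. Finally, $\|e^{t\bA}Y\|\le C\|X\|_{L^2(t-1,t)}$ for $t\ge2$.
\end{proof}

\textit{Hardy inequalities.} Let $\Omega$ be bounded, $N\ge3$ and $\varphi\in C_c^\infty(\Omega\setminus\{0\})$. An integration by parts gives
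\begin{equation}\label{hardy}
\mathfrak h(\varphi):=\int_\Omega\Big(|\nabla\varphi|^2-H_N\frac{|\varphi|^2}{|x|^2}\Big)dx=\int_\Omega\Big|\nabla\varphi+\frac{N-2}{2}\frac{x\varphi}{|x|^2}\Big|^2dx,
\end{equation}
and $H_N$ is the largest constant for which the first integral is always nonnegative when $0\in\Omega$. By \cite[Section 4]{BV}, for $2\le p<2N/(N-2)$ there is $c_p>0$ such that
\begin{equation}\label{BV}
\mathfrak h(\varphi)\ge c_p\|\varphi\|_{L^p(\Omega)}^2 .
\end{equation}

\section{The main result}\label{Main}

In this section $N\ge1$. We fix a connected open set $\cO\subset\Omega$ and an open set $\omega$ which meets $\cO$, and we make the following hypotheses.

\begin{itemize}
\item[$(i_1)$] There is $M$ such that, for each $A\in\cA$, the elements of $D(A)$ belong to $H^2_{loc}(\cO)$ and
\[
Ay=\Delta y+\beta\cdot\nabla y+Vy\ \mbox{ in }\cO,
\]
with measurable $\beta,V$ depending on $A$ and satisfying $|\beta|,|V|\le M$. Every $y\in H^2$ with compact support in $\cO$ belongs to $D(A)$, and then $Ay=0$ outside $\cO$.
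\item[$(i_2)$] There are a compact set $K\subset\cO$ and numbers $\sigma>0$, $L_0\ge0$ such that
\[
\Rp(Ay,y)\le-\sigma\|y\|^2+L_0\|y\|_K^2\qquad\mbox{for all }A\in\cA,\ y\in D(A).
\]
\end{itemize}
For the statement on the level $\gamma$ we also use:
\begin{itemize}
\item[$(i_3)$] The set $\overline{\omega_1}$ is a compact subset of a connected open set $\cO_1\subset\cO\setminus\Omega_C$ which meets $\omega$.
\end{itemize}

Hypothesis $(i_2)$ says that damping on $K$ would stabilize the family. Neither $M$ nor $L_0$ has to be small, and $K$ may be far larger than $\omega$. Outside $\cO$ nothing else is required, so the singular terms and the boundary conditions may vary with $A$.

\begin{theorem}\label{Th-main}
Assume $(i_1)$, $(i_2)$, and let $0<\alpha<\sigma$. Then there is a controller, with actuators in $C_c^\infty(\omega\cap\cO)$ and sensors in $C_c^\infty(\cO)$, which stabilizes $\cA$ with rate $\alpha$. If $(i_3)$ holds too, then for any given $\gamma>0$ the controller can be chosen to achieve the level $\gamma$.
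\end{theorem}

The proof starts with two results on the Laplacian alone. The first one replaces a source in a thin shell by a source in the inner ball with almost the same exterior field.

\begin{lemma}\label{shell}
There is an absolute constant $c_0$ with the following property. Let $0<r_0<r_1$, $d=r_1-r_0\le r_0/N$, $\Sigma=\{r_0\le|x|<r_1\}$ and $\eps>0$. Then there are $S\in\cS(L^2(\Sigma),L^2(B(0,r_0)))$ and measurable weights $\psi_\zeta:\Sigma\to(0,1]$, bounded away from zero uniformly in $\zeta\in\Pi$, such that for $g\in L^2(\Sigma)$ and $\zeta\in\Pi$ the function $v=R_\zeta(g-S(\zeta)g)$ satisfies
\begin{equation}\label{loc}
\|\psi_\zeta Jv\|_\Sigma\le c_0d\,\|\psi_\zeta g\|,\qquad \|Jv\|_{\{|x|\ge r_1\}}\le\eps\|\psi_\zeta g\| .
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1. Separation of variables.} Let $(Y_j)$ be a real orthonormal basis of spherical harmonics, with eigenvalues $\mu_j\ge0$. (For $N=1$ these are the even and the odd function on $\{\pm1\}$, with $\mu_j=0$.) Put $k_\mu(r)=(\zeta+\mu r^{-2})^{1/2}$, the principal root. Then $\arg k_\mu$ lies between $0$ and $\frac12\arg\zeta$, the real part of $k_\mu$ increases with $\mu$, and
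\[
|k_\mu|^2\ge\max(|\zeta|,1+\mu r^{-2}),\qquad\Rp k_\mu\ge\sqrt\mu/r,\qquad|k_\mu'|\le|k_\mu|/r .
\]
For a number $\Lambda\ge(3r_1/d)^2$ to be chosen below, set
\[
\tau_0=\Rp k_\Lambda\ge3/d,\qquad\psi(r)=\exp\Big(-\int_r^{r_1}\tau_0\Big),\qquad r_0\le r\le r_1 .
\]

Consider one mode, with eigenvalue $\mu$ and $k=k_\mu$:
\begin{equation}\label{ode}
-\varphi''-\frac{N-1}{r}\varphi'+k^2\varphi=g .
\end{equation}
Put $p_\pm=\varphi'\pm k\varphi$ and $\cE^2=|p_+|^2+|p_-|^2=2(|\varphi'|^2+|k\varphi|^2)$. The integral of $|J(\varphi Y_j)|^2$ over the directions equals $|\varphi'|^2+(1+\mu r^{-2})|\varphi|^2\le\cE^2$. On $[r_0,r_1]$ we have
\[
p_\pm'=\pm kp_\pm+e_\pm,\qquad e_\pm=-g-\frac{N-1}{r}\varphi'\pm k'\varphi,\qquad|e_\pm|\le|g|+\frac{\cE}{\sqrt2\,d},
\]
because $N/r_0\le1/d$. Hence, for a positive weight $W$ with $W'/W=\tau$,
\begin{equation}\label{energy}
\begin{split}
\frac12\Big(W^2\big(|p_+|^2\pm|p_-|^2\big)\Big)'\ge W^2\Big(&(\tau+\Rp k)|p_+|^2\pm(\tau-\Rp k)|p_-|^2\\
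&-d^{-1}\cE^2-\sqrt2\,|g|\cE\Big).
\end{split}
\end{equation}
In Steps 2 and 3 the norms are those of $L^2(r_0,r_1;dr)$.

\textit{Step 2. Low modes.} Let $\mu\le\Lambda$, and let $\varphi$ be the solution of (\ref{ode}) which vanishes for $r\ge r_1$. Take the plus sign in (\ref{energy}) and $W=\psi e^{-2(r_1-r)/d}$. Then $\tau=\tau_0+2/d$, so $\tau\pm\Rp k\ge2/d$. The integral of the left side over $(r_0,r_1)$ is nonpositive. Therefore
\begin{equation}\label{mode}
\|W\cE\|\le\sqrt2\,d\,\|Wg\| .
\end{equation}

\textit{Step 3. High modes.} Let now $\varphi$ be a mode of $R_\zeta g$, and assume that
\begin{equation}\label{high}
\Rp k\ge\tau_0-1/d\quad\mbox{on }[r_0,r_1].
\end{equation}
Green's formula in $B(0,r_0)$ shows that $\varphi'\overline\varphi(r_0)$ is a combination of $1$ and $\zeta$ with nonnegative coefficients. Green's formula outside $B(0,r_1)$ shows the same for $-\varphi'\overline\varphi(r_1)$. Now $\Rp\overline k\ge0$, $\Rp(\overline k\zeta)\ge0$ and $|p_+|^2-|p_-|^2=4\Rp(\overline k\varphi'\overline\varphi)$. It follows that
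\[
|p_+(r_0)|\ge|p_-(r_0)|,\qquad|p_+(r_1)|\le|p_-(r_1)| .
\]
Take the minus sign in (\ref{energy}) and $W=\psi e^{3(r_1-r)/d}$. Then $\tau=\tau_0-3/d\ge0$ and $\Rp k\pm\tau\ge2/d$. The integral of the left side is again nonpositive, and (\ref{mode}) follows.

We also have $\frac12(W^2|p_-|^2)'\le W^2(d^{-1}\cE^2+|g|\cE)$. Integrating from $r$ to $r_1$ and averaging over $r$, we get
\[
|p_-(r_1)|^2\le3d^{-1}\|W\cE\|^2+2\|Wg\|\|W\cE\|\le9d\|Wg\|^2 .
\]
At $r_1$ we have $|\varphi'|,|k\varphi|\le|p_-|$ and $|k|\ge\frac23\tau_0\ge2\sqrt\Lambda/(3r_1)$. The real part of the exterior Green formula thus yields
\begin{equation}\label{ext}
\|J(\varphi Y_j)\|^2_{\{|x|\ge r_1\}}\le r_1^{N-1}|\varphi'\varphi|(r_1)\le14\,d\,r_1^N\Lambda^{-1/2}\|Wg\|^2 .
\end{equation}

Condition (\ref{high}) holds for all $\zeta\in\Pi$ if $\mu>\Lambda$. It holds for all $\mu\ge0$ if $|\zeta|\ge\zeta_0:=(d\Lambda/r_0^2)^2$, since $|k_\Lambda-k_0|\le\Lambda r_0^{-2}|\zeta|^{-1/2}$.

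\textit{Step 4. Definition of $S$.} For $g\in L^2(\Sigma)$, let $\Phi=\sum_{\mu_j\le\Lambda}\varphi_jY_j$, where the $\varphi_j$ are the solutions of Step 2 on $(0,\infty)$. Let $\chi$ be a smooth radial function equal to $0$ for $|x|\le r_0/2$ and to $1$ for $|x|\ge r_0$, and put $S^0(\zeta)g=[\Delta,\chi]\Phi$. This operator is entire in $\zeta$ and real for real $\zeta$. Gronwall's lemma for $\cE$ on $[r_0/2,r_1]$ gives $\|S^0(\zeta)\|\le Ce^{C|\zeta|^{1/2}}$ on $\Pi$.

If $g^{hi}$ denotes the part of $g$ with $\mu_j>\Lambda$, then
\[
v^0:=R_\zeta(g-S^0g)=\chi\Phi+R_\zeta g^{hi}.
\]
In Steps 2 and 3 we have $e^{-2}\le W/\psi\le e^3$, and $(r_1/r_0)^{N-1}\le e$. We sum (\ref{mode}) and (\ref{ext}) over the modes, and fix $\Lambda$ large. Then $v^0$ satisfies (\ref{loc}) for all $\zeta\in\Pi$, with the weight $\psi$, an absolute constant $c_1$ in place of $c_0$, and $\eps/3$ in place of $\eps$. For $|\zeta|\ge\zeta_0$ the same bounds hold for $R_\zeta g$.

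Set $S=\phi S^0$, where $\phi(\zeta)=\exp(-\delta\zeta^{2/3})$ and $\delta>0$. Since $|\phi|\le\exp(-\delta|\zeta|^{2/3}/2)$ on $\Pi$, we have $S\in\cS$ and $S(\infty)=0$. Moreover,
\[
v=\phi v^0+(1-\phi)R_\zeta g .
\]
This proves (\ref{loc}) with $c_0=3c_1$ for $|\zeta|\ge\zeta_0$. For $|\zeta|\le\zeta_0$ the weight $\psi$ is bounded below, and $\phi\to1$ uniformly as $\delta\to0$. By (\ref{free}), (\ref{loc}) then holds for these $\zeta$ too, once $\delta$ is small.

Finally, (\ref{free}) shows that (\ref{loc}) holds with the weight $1$ when $|\zeta|$ exceeds some $\zeta_1$. We take $\psi_\zeta=\psi$ for $|\zeta|\le\zeta_1$ and $\psi_\zeta=1$ otherwise. These weights are uniformly bounded below.
\end{proof}

The second result transports a source from a large set into an arbitrary ball. Note that $G$ is chosen before $\theta$ and $\eps$.

\begin{proposition}\label{global}
Let $\cO_1\subset\cO$ be connected open subsets of $\R^N$, let $K_1\subset\cO_1$ and $K\subset\cO$ be compact, and let $\cB_0\Subset\cO_1$ be a ball. There is an open set $G$, with $K\cup K_1\cup\cB_0\subset G\Subset\cO$, having the following property. For all $\theta,\eps\in(0,1)$ there are an operator function
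\begin{equation}\label{U}
U(\zeta)=\sum_{k=2}^q\zeta^{-k}U_k,
\end{equation}
each $U_k$ being a finite sum of operators $(\cdot,c)b$ with real $c\in C_c^\infty(G)$, $b\in C_c^\infty(\cB_0)$, and measurable weights $\varrho=\varrho_\zeta:\R^N\to(0,1]$, equal to $1$ outside $G$ and bounded away from zero uniformly in $\zeta$, such that for $\zeta\in\Pi$, $f\in L^2(G)$ and $v=R_\zeta(f+U(\zeta)f)$,
\begin{gather}
\|\varrho Jv\|_G\le\theta\|\varrho f\|,\qquad\|Jv\|_{\R^N\setminus G}\le\eps\|\varrho f\|,\label{ab}\\
\sup_{K_1}\varrho\le\eps\inf_{\R^N\setminus\cO_1}\varrho .\label{c}
\end{gather}
\end{proposition}

\begin{proof}
By connectedness there is a finite sequence of balls with the following properties. It starts with $\cB_0$, and each further ball is centred in the union of the preceding ones. An initial segment of the sequence covers $K_1$ and is compactly contained in $\cO_1$. The whole sequence covers $K$ and is compactly contained in $\cO$. Let $G$ be the union of these balls.

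Now fix $\theta$ and $\eps$. Each ball after the first is reached by finitely many small enlargements from a concentric ball contained in the union of the preceding ones. We obtain sets $\cB_0=G_0\subset\dots\subset G_n=G$ such that
\[
G_j=G_{j-1}\cup B(x_j,r_j+d_j),\qquad B(x_j,r_j)\subset G_{j-1},\qquad d_j\le\min\Big(\frac{r_j}{N},\frac{\theta}{2c_0}\Big),
\]
and $K_1\subset G_{j_1}\subset\cO_1$ for some $j_1$. Put $E_0=\cB_0$ and $E_j=G_j\setminus G_{j-1}$. For $j\ge1$, $E_j$ lies in the shell of centre $x_j$ and radii $r_j$, $r_j+d_j$. Choose $\delta>0$ with $4n(n+1)\delta\le\min(\theta/4,\eps/2)$ and $\delta\le\eps$.

We treat the shells in reverse order, starting with $t_n=\delta$. Given $t_j$, apply Lemma \ref{shell} to the $j$-th shell, with $\delta t_j$ in place of $\eps$. This gives $S_j$ and $\psi_j$. There is $P_j\ge1$, independent of $\zeta$, such that
\[
\psi_j\ge1/P_j,\qquad\|S_jg\|+\|JR_\zeta(g-S_jg)\|\le P_j\|\psi_jg\| .
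\]
Set $t_{j-1}=\delta t_j/P_j$ and continue. Thus
\begin{equation}\label{scales}
t_iP_j\le\delta t_j\quad\mbox{for }i<j .
\end{equation}
Define $\varrho=t_j\psi_j$ on $E_j$, with $\psi_0=1$, and $\varrho=1$ outside $G$. Then $\varrho\le t_{j_1}$ on $G_{j_1}$ and $\varrho\ge t_{j_1}/\delta$ outside $G_{j_1}$. This proves (\ref{c}).

For $f\in L^2(G)$ put $f_n=f$ and, for $j=n,\dots,1$,
\[
g_j=\chi_{E_j}f_j,\qquad f_{j-1}=f_j-g_j+S_jg_j\in L^2(G_{j-1}).
\]
Let $U^0f=-f_0$. Then $U^0\in\cS(L^2(G),L^2(\cB_0))$ and
\[
v^0:=R_\zeta(f+U^0f)=\sum_{j=1}^nv_j,\qquad v_j=R_\zeta(g_j-S_jg_j).
\]
Put $X=\sum_j\|\varrho g_j\|$. Since $g_j=\chi_{E_j}(f+\sum_{k>j}S_kg_k)$, (\ref{scales}) gives
\[
\|\varrho g_j\|\le\|\varrho f\|_{E_j}+\delta X,\qquad\mbox{hence}\qquad X\le2n\|\varrho f\| .
\]
For $k\ne j$ we have $\|\varrho Jv_k\|_{E_j}\le\delta\|\varrho g_k\|$. If $k>j$ this follows from (\ref{scales}). If $k<j$ it follows from the second bound in (\ref{loc}), because $E_j$ lies outside $B(x_k,r_k+d_k)$. The first bound in (\ref{loc}) handles $k=j$. Therefore
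\[
\|\varrho Jv^0\|_{E_j}\le\frac\theta2\|\varrho f\|_{E_j}+2\delta X\quad(0\le j\le n),\qquad\|Jv^0\|_{\R^N\setminus G}\le\delta X .
\]
By the choice of $\delta$, $v^0$ satisfies (\ref{ab}) with $3\theta/4$ and $\eps/2$.

It remains to approximate $U^0$. Its values are compact as operators into the closure of $C_c^\infty(\cB_0)$ in $H^{-1}(\R^N)$. Lemma \ref{approx}, with parameters $\nu$ and $\delta'$, gives $U$ of the form (\ref{U}). By (\ref{free}) and (\ref{filter}),
\[
\|JR_\zeta(U-U^0)f\|\le\big(\delta'+2\nu^{-1/2}\sup_\Pi\|U^0\|\big)\|f\| .
\]
The weights are uniformly bounded below, so (\ref{ab}) follows for $\nu$ large and $\delta'$ small.
\end{proof}

We return to the family $\cA$. If $(i_3)$ is assumed, take $K_1=\overline{\omega_1}$. Otherwise take $K_1=\emptyset$ and $\cO_1=\cO$. Choose a ball $\cB_0\Subset\omega\cap\cO_1$, let $G$ be given by Proposition \ref{global}, and fix $\eta\in C_c^\infty(\cO)$ with $0\le\eta\le1$ and $\eta=1$ near $\overline G$. For a number $L$ put
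\[
Qy=\chi_G\big(\beta\cdot\nabla y+(V+L)y\big).
\]
Thus $A-Q$ acts as $\Delta-L$ in $G$.

\begin{lemma}\label{damped}
There are $L\ge1+\alpha$ and $C$ such that, for $A\in\cA$, $y\in D(A)$ and $\Rp s\ge-\alpha$,
\[
\|y\|+\|\nabla y\|_G\le C\|(s-A+Q)y\| .
\]
\end{lemma}

\begin{proof}
Let $h=(s-A+Q)y$. Multiply this equation by $\eta^2\overline y$, take real parts and discard the nonnegative term containing $L$. We get
\[
\|\eta\nabla y\|^2\le c\|y\|^2+2\|h\|\|y\|,
\]
with $c>0$ independent of $L$. On the other hand, $(i_2)$ and $K\subset G$ give, for $\delta>0$,
\[
\Rp(h,y)\ge(\sigma-\alpha)\|y\|^2+\Big(L-L_0-M-\frac{M^2}{4\delta}\Big)\|y\|_G^2-\delta\|\nabla y\|_G^2 .
\]
Take $\delta=(\sigma-\alpha)/(2c)$ and $L=1+\alpha+L_0+M+M^2/(4\delta)$. Then $(\sigma-\alpha)\|y\|\le2(1+2\delta)\|h\|$, and the gradient bound follows from the first inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th-main}]
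Fix $L$ as in Lemma \ref{damped} and put $M_1=2M+L$, so that $|Qy|\le M_1|Jy|$. Apply Proposition \ref{global} with $\theta=1/(2M_1)$ and a small $\eps$. Below, the constants $C$ are independent of $A$, $s$ and $\eps$. The constants $C'$ are independent of $A$ and $s$.

Write $U_k=B_2\mathsf U_k\cC$, where the $\mathsf U_k$ are real matrices, the actuators lie in $C_c^\infty(\cB_0)$, and $\cC f=((f,c_l))_l$ with $c_l\in C_c^\infty(G)$. Put $\cC_\Delta y=((y,\Delta c_l))_l$. The controller is
\begin{equation}\label{law}
\begin{split}
&\xi_1'=-L\xi_1-\cC_\Delta y-\cC B_2u,\qquad\xi_2'=-L\xi_2+\xi_1+\cC y,\\
&\xi_k'=-L\xi_k+\xi_{k-1}\quad(3\le k\le q),\qquad u=\sum_{k=2}^q\mathsf U_k\xi_k .
\end{split}
\end{equation}
It has the form (\ref{ctr}) and does not depend on $A$.

Let $\Rp s\ge-\alpha$, $\zeta=s+L\in\Pi$, and $(s-\bA)(y,\xi)=(h,\mathbf h)$ with $\mathbf h=(h_1,\dots,h_q)$. Define
\[
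f=Qy+\chi_Gh\in L^2(G).
\]
In $G$ we have $(\zeta-\Delta)y-B_2u=f$. The first equation in (\ref{law}) therefore gives $\zeta(\xi_1+\cC y)=\cC f+h_1$, and the others give
\begin{equation}\label{xi}
\xi_k=\zeta^{-k}\cC f+\sum_{j\le k}\zeta^{j-k-1}h_j,\qquad k\ge2 .
\end{equation}
Hence $B_2u=U(\zeta)f+h'$ with $\|h'\|\le C'|\mathbf h|$, and
\[
(s-A+Q)y=f+U(\zeta)f+\chi_{\Omega\setminus G}h+h' .
\]
Let $v=R_\zeta(f+U(\zeta)f)$. By $(i_1)$, $\eta v\in D(A)$ and $(s-A+Q)(\eta v)=f+U(\zeta)f+e$, where
\[
e=-[\Delta,\eta]v-\chi_{\cO\setminus G}\,(\beta\cdot\nabla+V+L)(\eta v).
\]
By (\ref{ab}), $\|e\|\le C\eps\|\varrho f\|$. Since $\varrho=1$ outside $G$, Lemma \ref{damped} applied to $y_1=y-\eta v$ yields
\begin{equation}\label{y1}
\|y_1\|+\|\nabla y_1\|_G\le C\eps\|\varrho f\|+C\|\varrho h\|+C'|\mathbf h| .
\end{equation}
Multiplication by $\varrho$ commutes with multiplication by $\beta$ and $V$. Thus the definition of $f$, (\ref{ab}) and (\ref{y1}) imply
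\begin{equation}\label{loop}
\begin{split}
\|\varrho f\|&\le M_1\big(\|\varrho Jv\|_G+\|Jy_1\|_G\big)+\|\varrho h\|\\
&\le\Big(\frac12+C\eps\Big)\|\varrho f\|+C\|\varrho h\|+C'|\mathbf h| .
\end{split}
\end{equation}
For small $\eps$ the first term is absorbed. Using (\ref{ab}) and (\ref{y1}) once more, we obtain
\begin{equation}\label{final}
\|\varrho f\|+\|\varrho y\|\le C\|\varrho h\|+C'|\mathbf h| .
\end{equation}

The weights are uniformly bounded below. So (\ref{final}), (\ref{xi}) and the equation for $\xi_1$ give $\|(y,\xi)\|\le C'\|(h,\mathbf h)\|$. By $(i_2)$ we have $\|e^{tA}\|\le e^{L_0t}$, and $\bA-\mathrm{diag}(A,0)$ is a fixed bounded operator. Lemma \ref{GP} now shows that the controller stabilizes $\cA$ with rate $\alpha$.

Under $(i_3)$, take $\mathbf h=0$ and $h$ supported in $\overline{\omega_1}$. Since $\Omega_C$ lies outside $\cO_1$, (\ref{final}) and (\ref{c}) give $\|y\|_{\Omega_C}\le C\eps\|h\|$. As $C$ does not depend on $\eps$, the level $\gamma$ is achieved for $\eps$ small.
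\end{proof}

\section{The case of a distributed control}\label{Distr}

Let $\Omega$ be a bounded connected open subset of $\R^N$, $N\ge3$, with $0\in\Omega$. Let $\omega\subset\Omega$ be any nonempty open set. We consider, with homogeneous Dirichlet conditions,
\begin{equation}\label{pde}
y_t=\mathcal Ly+B_1w+B_2u,\qquad\mathcal L=\Delta+\beta(x)\cdot\nabla+V(x),
\end{equation}
for all real measurable coefficients such that
\begin{equation}\label{class}
|\beta(x)|\le M,\qquad|V(x)|\le\frac{\lambda_0}{|x|^2}+M .
\end{equation}
This includes the potentials $\lambda|x|^{-2}+a_0\chi_{\Omega_0}$ of \cite{Mar}, with unknown $\lambda\in[0,\lambda_0]$, $a_0\in[0,M]$ and $\Omega_0$. Let $0\le\lambda_0\le H_N$. We verify the hypotheses of Section \ref{Main} for an arbitrary $\sigma>0$.

\medskip

$(i_2)$ Let $\varphi\in C_c^\infty(\Omega\setminus\{0\})$. By (\ref{hardy}),
\begin{equation}\label{drift}
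\int_\Omega|\varphi||\nabla\varphi|\,dx\le\mathfrak h(\varphi)^{1/2}\|\varphi\|+\frac{|N-2|}{2}\int_\Omega\frac{|\varphi|^2}{|x|}dx .
\end{equation}
Therefore, with $W=M+M^2+NM/|x|$,
\[
-\Rp(\mathcal L\varphi,\varphi)\ge\frac12\mathfrak h(\varphi)-\int_\Omega W|\varphi|^2dx .
\]
Fix $p\in(\frac{2N}{N-1},\frac{2N}{N-2})$. Then $W\in L^{p/(p-2)}(\Omega)$. Choose a compact $K\subset\Omega\setminus\{0\}$ so large that the norm of $W+\sigma$ in $L^{p/(p-2)}(\Omega\setminus K)$ is at most $c_p/4$. H\"older's inequality and (\ref{BV}) give
\begin{equation}\label{coer}
-\Rp(\mathcal L\varphi,\varphi)\ge\frac14\mathfrak h(\varphi)+\sigma\|\varphi\|^2-L_0\|\varphi\|_K^2,\qquad L_0=\sup_K(W+\sigma).
\end{equation}
By (\ref{drift}) and (\ref{BV}) we also have $|\mathrm{Im}(\mathcal L\varphi,\varphi)|\le C\mathfrak h(\varphi)$. So $-\mathcal L$ is sectorial on $C_c^\infty(\Omega\setminus\{0\})$. Let $-A$ be its Friedrichs extension \cite[Chapter VI, \S2.3]{Kato}. Then $A$ generates an analytic semigroup, and $(i_2)$ follows from (\ref{coer}) by closure. For $\lambda_0<H_N$ this is the usual realization in $H_0^1(\Omega)$. We denote the family of these operators by $\cA(\lambda_0,M)$.

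\medskip

$(i_1)$ By (\ref{hardy}) and (\ref{coer}), the form domain consists of functions which are of class $H^1$ away from the origin. Interior regularity then gives $(i_1)$ on every connected open $\cO\Subset\Omega\setminus\{0\}$, with a bound depending on $\cO$. Since $\Omega\setminus\{0\}$ is connected, we may take $\cO$ containing any given compact subset of $\Omega\setminus\{0\}$. In particular it can contain $K$ and meet $\omega$.

\medskip

$(i_3)$ This holds, for suitable $\cO_1$ and $\cO$, under the condition
\begin{equation}\label{geo}
\mbox{$\overline{\omega_1}$ lies in a component of $\Omega\setminus(\overline{\Omega_C}\cup\{0\})$ which meets $\omega$.}
\end{equation}

\begin{theorem}\label{Th-distr}
Let $M\ge0$ and $\alpha>0$.

(a) If $0\le\lambda_0\le H_N$, there is a controller with actuators in $C_c^\infty(\omega)$ which stabilizes $\cA(\lambda_0,M)$ with rate $\alpha$. If (\ref{geo}) holds, it can be chosen to achieve any prescribed level $\gamma>0$.

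(b) If $\lambda_0>H_N$, no controller stabilizes, in the sense of Definition \ref{def}, the operators $A_n=\Delta+\min(\lambda_0|x|^{-2},n)$, $n\ge1$, whose potentials satisfy (\ref{class}).
\end{theorem}

\begin{proof}
Part (a) is Theorem \ref{Th-main} with $\sigma>\alpha$. Part (b) reflects the instability found in \cite{BG}, \cite{Erv}. By the optimality of $H_N$ and by scaling, the largest eigenvalue of $A_n$ tends to $+\infty$. The closed loop differs from $\mathrm{diag}(A_n,0)$ by a bounded operator independent of $n$. A uniform bound on the closed loop would give $\|e^{tA_n}\|\le Ce^{Ct}$ for all $n$, which is impossible.
\end{proof}

Some condition like (\ref{geo}) is needed for small levels. Suppose that $\psi\ne0$ is a test function supported in $(\omega_1\cap\Omega_C)\setminus\overline\omega$, and take $A=\Delta$. Testing the stationary equation with $w=\psi$ against $\psi$ shows that no level below $\|\psi\|/\|\Delta\psi\|$ can be achieved.

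We now pass to static feedbacks $u=Fy$, the class considered in \cite{Mar}. The idea is to store the state of the controller in a small part of $\omega$.

\begin{theorem}\label{Th-static}
Let $0\le\lambda_0\le H_N$ and $x_*\in\omega\setminus\{0\}$. Let $\cA_*\subset\cA(\lambda_0,M)$ be a family for which $\beta=0$ in a fixed neighbourhood of $x_*$ and the potentials $V$ are equicontinuous at $x_*$. Then, for every $\alpha>0$, there are actuators $b_1,\dots,b_m\in C_c^\infty(\omega)$ and $F\in L(L^2(\Omega),\R^m)$ such that $u=Fy$ stabilizes $\cA_*$ with rate $\alpha$. If (\ref{geo}) holds and $x_*\notin\overline{\omega_1}\cup\overline{\Omega_C}$, any prescribed level $\gamma>0$ can be achieved as well.
\end{theorem}

\begin{proof}
Put $v_*=V(x_*)$, so that $|v_*|\le M_*$ for some $M_*$ independent of $A$. Fix a small ball $\cB_*\Subset\omega\setminus\{0\}$ centred at $x_*$, on which $\beta=0$. For the last assertion take it disjoint from $\omega_1\cup\Omega_C$, and so small that (\ref{geo}) holds with $\omega\setminus\overline{\cB_*}$ in place of $\omega$.

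Apply Theorem \ref{Th-distr} to $\cA(\lambda_0,M+M_*)$, with rate $\alpha+M_*+1$, with actuators in $\omega\setminus\overline{\cB_*}$ and, for the last assertion, with level $\gamma/2$. This family contains $A-v_*$. Hence
\[
\bA_*=\begin{pmatrix}A&B_2C_c\\ B_c&A_c+v_*\end{pmatrix}
\]
has a resolvent bounded uniformly for $A\in\cA_*$ and $\Rp s\ge-\alpha$. In the case of the last assertion, $\|C_1(s-\bA_*)^{-1}B_1\|\le\gamma/2$ there.

Let $n$ be the order of the controller. Choose real $\phi_1,\dots,\phi_n\in C_c^\infty(B(0,1))$ such that the $\Delta\phi_i$ are orthonormal, and define
\[
(\Theta\xi)(x)=\eps^{-N/2}\sum_i\xi_i(\Delta\phi_i)\Big(\frac{x-x_*}{\eps}\Big).
\]
Then $\Theta$ is an isometry, $\|\nabla\Theta\|\le C/\eps$, and $\Theta=\Delta\Phi$ with $\|\Phi\|\le C\eps^2$. Write a state as $Y=y+\Theta\xi$, where $\xi=\Theta^*Y$ and $y=PY$, $P=I-\Theta\Theta^*$. Set
\[
\mathcal FY=B_2C_c\xi-\Delta\Theta\xi+\Theta\big(A_c\xi+B_cy-(\Delta\Theta)^*y\big).
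\]
This is a real bounded operator of finite rank with range in $C_c^\infty(\omega)$. A basis of its range provides the actuators, and the coordinates of $\mathcal FY$ in this basis provide $FY$.

Let $(s-A-\mathcal F)Y=h$ with $\Rp s\ge-\alpha$. Put $\mu=(\Delta\Theta)^*y$ and $Z=\|Y\|+\|h\|$. The equation reads
\[
(s-A)y-B_2C_c\xi+\Theta\big((s-A_c)\xi-B_cy+\mu\big)-V\Theta\xi=h .
\]
We apply $\Theta^*$, using $\Theta^*y=0$ and $\Theta^*B_2=0$, and substitute the result back. Since $V-v_*$ tends to zero uniformly on $B(x_*,\eps)$, we find
\begin{align}
(s-A_c-v_*)\xi-B_cy&=\Theta^*h+o(1)Z,\label{st1}\\
(s-A)y-B_2C_c\xi&=Ph-\Theta\mu+o(1)Z .\label{st2}
\end{align}
Here $o(1)Z$ denotes a term whose norm, divided by $Z$, tends to zero with $\eps$, uniformly in $A$, $s$ and $Y$.

Take a real $\eta\in C_c^\infty(\cB_*)$ equal to $1$ near $x_*$, and multiply (\ref{st2}) by $\eta^2\overline y$. For small $\eps$ we have $(\Theta\mu,\eta^2y)=(\Theta\mu,y)=0$, so $\|\eta\nabla y\|\le CZ$. An integration by parts then gives $|\mu|\le CZ/\eps$.

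Let $g=R_{s+\alpha+1}\Theta\mu$. By (\ref{free}), $\|g\|\le\|\Phi\mu\|\le C\eps Z$. Outside $B(x_*,\eps)$ the function $g$ solves the homogeneous equation. The same energy argument therefore bounds $\nabla g$ on the support of $\nabla\eta$ by $C\|g\|$. Consequently $(s-A)(\eta g)=\Theta\mu+o(1)Z$. Together with (\ref{st1}) and (\ref{st2}) this gives
\[
(s-\bA_*)(y+\eta g,\xi)=(Ph,\Theta^*h)+o(1)Z,
\]
and so
\[
(y,\xi)=(s-\bA_*)^{-1}(Ph,\Theta^*h)+o(1)Z .
\]
For small $\eps$ we obtain $\|Y\|\le C\|h\|$, and Lemma \ref{GP} gives the stabilization. In the case of the last assertion, $\Theta^*B_1=0$ and $C_1Y=C_1y$. The transfer function then has norm at most $\gamma/2+o(1)$.
\end{proof}

\section{Dirichlet boundary control}\label{Bdry}

Let $\Omega$ be as in Section \ref{Distr}, with a smooth boundary $\Gamma$, and let $\Gamma_0\subset\Gamma$ be nonempty and relatively open. We consider
\begin{equation}\label{bpde}
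y_t=\mathcal Ly+B_1w\ \mbox{ in }\Omega,\qquad y=\sum_{i=1}^mu_ib_i\ \mbox{ on }\Gamma,\qquad b_i\in C_c^\infty(\Gamma_0),
\end{equation}
with the coefficients (\ref{class}) and a controller (\ref{ctr}). Let $\widetilde Bu=\sum u_i\widetilde b_i$, where $\widetilde b_i\in C^\infty(\overline\Omega)$ extends $b_i$ and vanishes near $0$. The closed loop is
\[
\bA(y,\xi)=(\mathcal Ly,A_c\xi+B_cy),\qquad D(\bA)=\{(y,\xi);\ y-\widetilde BC_c\xi\in D(A)\}.
\]
Every function in $H^2(\Omega)\cap H_0^1(\Omega)$ vanishing near $0$ belongs to $D(A)$, so $\bA$ does not depend on the extensions. In the variables $(y-\widetilde BC_c\xi,\xi)$, it is the sum of $\mathrm{diag}(A,0)$ and an operator bounded uniformly in $A$. Definition \ref{def} thus applies, and (\ref{geo}) is replaced by
\begin{equation}\label{geob}
\begin{array}{c}
\mbox{a component of $\Omega\setminus(\overline{\Omega_C}\cup\{0\})$ contains $\overline{\omega_1}$ and $\Omega\cap\cB'$,}\\
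\mbox{for some ball $\cB'$ centred on $\Gamma_0$.}
\end{array}
\end{equation}

\begin{theorem}\label{Th-bdry}
Let $M\ge0$ and $\alpha>0$. If $0\le\lambda_0\le H_N$, there is a controller with actuators in $C_c^\infty(\Gamma_0)$ which stabilizes (\ref{bpde}) with rate $\alpha$ for all coefficients satisfying (\ref{class}). Under (\ref{geob}) it can be chosen to achieve any prescribed level $\gamma>0$. If $\lambda_0>H_N$, no controller stabilizes the operators $A_n$ of Theorem \ref{Th-distr}.
\end{theorem}

\begin{proof}
The last assertion is proved as Theorem \ref{Th-distr}(b), in the variables just introduced. For the others we use the classical device of placing a fictitious actuator outside the domain.

\textit{Step 1. The geometry.} Take $K$ from (\ref{coer}) with $\sigma>\alpha$. Let $\cB'$ be a ball centred on $\Gamma_0$, as in (\ref{geob}) if this is assumed, and so small that $\overline{\cB'}\cap\Gamma\subset\Gamma_0$ and $0\notin\overline{\cB'}$. Choose a ball $\cB_0\Subset\cB'\setminus\overline\Omega$ and a connected open set $\cO\Subset(\Omega\setminus\{0\})\cup\cB'$ containing $K\cup\overline{\cB_0}$. Under (\ref{geob}) we can arrange that $K_1=\overline{\omega_1}$ and $\overline{\cB_0}$ lie in a connected open set $\cO_1\subset\cO\setminus\Omega_C$. Otherwise take $K_1=\emptyset$ and $\cO_1=\cO$.

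Let $G$ be given by Proposition \ref{global}, let $\eta$ be as in Section \ref{Main}, and put $G'=G\cap\Omega$. Fix a smooth $\eta_1$ which vanishes near $0$ and equals $1$ on $\cO$ and near $\Gamma_0$. From now on $M$ denotes a common bound for the coefficients on $\Omega\cap\mathrm{supp}\,\eta_1$.

Define $Q$ with $G'$ in place of $G$. Lemma \ref{damped} holds with the same proof, because the elements of $D(A)$ vanish on $\Gamma$. Fix $L$, $M_1$ and $\theta$ as before, and take $U$ and $\varrho$ from Proposition \ref{global} for a small $\eps$.

\textit{Step 2. The boundary law.} For $f\in L^2(G')$ put $v=R_\zeta(f+U(\zeta)f)$ and $\Psi(\zeta)f=(\eta v)|_\Gamma$. Let $Y$ be the closure of $C_c^\infty(\Gamma_0)$ in $H^{1/2}(\Gamma)$. By (\ref{free}), $\Psi\in\cS(L^2(G'),Y)$, and its values are compact since $v\in H^2$. Lemma \ref{approx} gives
\[
\widetilde\Psi(\zeta)f=\sum_{k=2}^q\zeta^{-k}\sum_i(\mathsf U_k\cC f)_i\,b_i,\qquad\|\ell_\nu\Psi-\widetilde\Psi\|\le\delta|\zeta|^{-2},
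\]
with $b_i\in C_c^\infty(\Gamma_0)$ and with $\cC$ defined by functions $c_l\in C_c^\infty(G')$. Let $\widetilde v\in H^2(\Omega)$ solve
\[
(\zeta-\Delta)\widetilde v=f\ \mbox{ in }\Omega,\qquad\widetilde v=\widetilde\Psi(\zeta)f\ \mbox{ on }\Gamma .
\]

Let $R^\Omega_\zeta$ be the Dirichlet resolvent of the Laplacian in $\Omega$. It satisfies the first two bounds in (\ref{free}). Let $\mathcal D_\zeta$ be the Dirichlet map of $\zeta-\Delta$. Lifting the boundary data shows that its norm from $H^{1/2}(\Gamma)$ to $H^1(\Omega)$ is at most $C|\zeta|$. In $\Omega$ we have $(\zeta-\Delta)(\eta v)=f-[\Delta,\eta]v$, so that
\[
\widetilde v-\eta v=R^\Omega_\zeta[\Delta,\eta]v+\mathcal D_\zeta(\widetilde\Psi-\ell_\nu\Psi)f-(1-\ell_\nu)\mathcal D_\zeta\Psi f .
\]
We estimate the three terms in $H^1(\Omega)$. The first is at most $C\eps\|\varrho f\|$, by (\ref{ab}). The second is at most $C\delta\|f\|$. For the third, the function
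\[
\mathcal D_\zeta\Psi f=\eta v-R_\zeta^\Omega(f-[\Delta,\eta]v)
\]
has norm at most $C''|\zeta|^{-1/2}\|f\|$, where $C''$ is independent of $\zeta$, $\nu$ and $\delta$. By (\ref{filter}) the third term is at most $2C''\nu^{-1/2}\|f\|$. Taking $\nu$ large and $\delta$ small, we obtain
\begin{equation}\label{abb}
\|\varrho J\widetilde v\|_{G'}\le(\theta+C\eps)\|\varrho f\|,\qquad\|J\widetilde v\|_{\Omega\setminus G}\le C\eps\|\varrho f\|,
\end{equation}
with $C$ independent of $\eps$.

\textit{Step 3. The closed loop.} We use the controller (\ref{law}), with the present $\mathsf U_k$ and $\cC$, and without the term $\cC B_2u$. Let $(s-\bA)(y,\xi)=(h,\mathbf h)$, $\Rp s\ge-\alpha$, $\zeta=s+L$ and $f=Qy+\chi_{G'}h$. Then $(\zeta-\Delta)y=f$ in $G'$, and (\ref{xi}) holds. Hence
\[
u=\sum_k\zeta^{-k}\mathsf U_k\cC f+u',\qquad|u'|\le C'|\zeta|^{-1}|\mathbf h| .
\]
It follows that $y_1=y-\eta_1\widetilde v-\widetilde Bu'$ belongs to $D(A)$. Moreover,
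\[
(s-\mathcal L+Q)y=f+\chi_{\Omega\setminus G}h,\qquad(s-\mathcal L+Q)(\eta_1\widetilde v)=f+e,
\]
with $\|e\|\le C\eps\|\varrho f\|$ by (\ref{abb}). The norms of $(s-\mathcal L+Q)\widetilde Bu'$ and $J\widetilde Bu'$ are at most $C'|\mathbf h|$. Lemma \ref{damped} therefore gives (\ref{y1}) with $G'$ in place of $G$. Using (\ref{abb}) instead of (\ref{ab}), we obtain the last bound in (\ref{loop}), and then (\ref{final}). Lemma \ref{GP} and (\ref{c}) conclude the proof as in Section \ref{Main}.
\end{proof}

\section{Singularities on the boundary}\label{Sing}

We first consider the one-dimensional configuration of \cite{Mar}, with the pole at one end and a scalar control at the other:
\begin{equation}\label{1d}
y_t=y_{xx}+\beta(x)y_x+V(x)y+B_1w\ \mbox{ in }(0,1),\qquad y(t,0)=0,\quad y(t,1)=u(t).
\end{equation}
The identity (\ref{hardy}) and the inequality (\ref{drift}) hold for $\varphi\in C_c^\infty(0,1)$, with $H_1=1/4$. In this case $\mathfrak h(\varphi)=\int_0^1x|(x^{-1/2}\varphi)'|^2dx$, and the Cauchy--Schwarz inequality gives
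\[
|\varphi(x)|^2\le x\log(1/x)\,\mathfrak h(\varphi).
\]
Since $(W+\sigma)x\log(1/x)$ is integrable, this estimate can replace (\ref{BV}) in the proof of (\ref{coer}) and of the sectoriality. The proof of Theorem \ref{Th-bdry} then applies with $\Gamma_0=\{1\}$, because all the cutoffs and liftings used there vanish near $0$. We obtain the following result.

\begin{theorem}
Let $0\le\lambda_0\le1/4$, $M\ge0$ and $\alpha>0$. There is a controller (\ref{ctr}) which stabilizes the Friedrichs realization of (\ref{1d}) with rate $\alpha$ for all coefficients satisfying (\ref{class}).
\end{theorem}

Finally, let $\Omega\subset\R^N$, $N\ge1$, be any bounded connected open set. Let $V_0\in L^\infty_{loc}(\Omega)$ be nonnegative and satisfy a strict Hardy inequality: for some $\kappa<1$,
\begin{equation}\label{gen}
\int_\Omega V_0|\varphi|^2dx\le\kappa\int_\Omega|\nabla\varphi|^2dx,\qquad\varphi\in C_c^\infty(\Omega).
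\end{equation}
Examples are $V_0=0$ and, in a convex domain, $V_0=\lambda_0\,\mathrm{dist}(x,\partial\Omega)^{-2}$ with $0\le\lambda_0<1/4$. If $|\beta|\le M$ and $|V|\le V_0+M$, the form of $-\mathcal L$ is bounded on $H_0^1(\Omega)$ and
\[
-\Rp(\mathcal L\varphi,\varphi)\ge\frac{1-\kappa}{2}\|\nabla\varphi\|^2-C\|\varphi\|^2 .
\]
The embedding $H_0^1(\Omega)\subset L^p(\Omega)$, for some $p>2$, now gives $(i_2)$ for every $\sigma$, with $|\Omega\setminus K|$ small. Hypothesis $(i_1)$ holds on every connected open $\cO\Subset\Omega$. Theorem \ref{Th-main} thus yields our last statement.

\begin{theorem}
Assume (\ref{gen}), let $\omega\subset\Omega$ be nonempty and open, and let $M\ge0$, $\alpha>0$. There is a controller with actuators in $C_c^\infty(\omega)$ which stabilizes (\ref{pde}), with Dirichlet conditions and with rate $\alpha$, for all measurable coefficients satisfying $|\beta|\le M$ and $|V|\le V_0+M$.
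\end{theorem}

\end{document}
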